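\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ARG}{\mathrm{ARG}}
\newcommand{\ARGcheck}{\mathrm{ARG\text{-}Check}}
\newcommand{\ARGrel}{\mathrm{ARG\text{-}Rel}}
\newcommand{\SEL}{\mathrm{SEL}}
\newcommand{\p}{\mathrm{p\text{-}}}
\newcommand{\Ptime}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\coNP}{\mathbf{coNP}}
\newcommand{\DP}{\mathbf{DP}}
\newcommand{\SigmaP}{\mathbf{\Sigma_2^P}}
\newcommand{\FPT}{\mathbf{FPT}}
\newcommand{\W}[1]{\mathbf{W}[#1]}
\newcommand{\WSAT}{\mathbf{W}[\mathbf{SAT}]}
\newcommand{\WP}{\mathbf{W}[\mathbf{P}]}
\newcommand{\para}{\mathbf{para}\text{-}}
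\newcommand{\bB}{\mathbb{B}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cs}{\operatorname{cs}}
\newcommand{\lift}[1]{[\![#1]\!]}

\title{Parameterized Complexity of Logic-Based Argumentation\\ with Small Claims over All Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In logic-based argumentation, a claim is justified by a minimal consistent part of a knowledge-base that entails it.
The problem ARG asks whether such a support exists.
Mahmood, Meier, and Schmidt (AAAI 2021) studied ARG for Boolean constraint languages, parameterized by the size of the claim.
Two cases of their main theorem give only membership in W[1] and in W[2].
We classify the problem for every finite language of nontrivial relations over every finite domain.
It is in P, or complete for one of W[1], para-NP, para-coNP, and para-$\Sigma_2^P$, or else W[SAT]-hard and in W[P].
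The conditions separating these cases are decidable.
For the last case we do not obtain completeness in general, but we show that it contains W[P]-complete problems.
On the Boolean domain, the two membership cases become W[1]-complete, except for 0-valid or 1-valid languages, where they are in P.
We give corresponding classifications for the verification of arguments and for relevance.
The main tool is a finite family of constraint satisfaction problems, derived from the language, that captures entailment from consistent formulas.
\end{abstract}

\section{Introduction}
Argumentation offers a way of drawing conclusions from information that contradicts itself.
In its abstract form~\cite{Dung}, arguments are atomic objects related by attacks.
In its logic-based form~\cite{BH}, an argument is a pair $(\Phi,\alpha)$ whose \emph{support} $\Phi$ is a minimal consistent set of formulas entailing the \emph{claim} $\alpha$.
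Three decision problems come with this notion.
The problem $\ARG$ asks whether a knowledge-base $\Delta$ contains a support for $\alpha$.
The problem $\ARGcheck$ asks whether a given pair is an argument, and $\ARGrel$ asks whether a given member of $\Delta$ belongs to some support.

\begin{example}
Three risks $x,y,z$ are rated on the scale $\mathit{low}<\mathit{medium}<\mathit{high}$.
Three experts contribute one comparison each, giving $\Delta=\{x<y,\ y<z,\ z<x\}$.
Although $\Delta$ is inconsistent, $\{x<y,\ y<z\}$ is a support for the claim that $z$ is high.
The set $\{z<x,\ x<y\}$ supports the opposing claim that $z$ is low.
\end{example}

For propositional formulas, $\ARG$ is $\SigmaP$-complete~\cite{PWA}.
Creignou, Egly, and Schmidt~\cite{CES} classified all three problems in Schaefer's framework~\cite{Schaefer}, where formulas are conjunctions of constraints over a fixed finite set $\Gamma$ of Boolean relations.
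Claims are often much shorter than knowledge-bases, so their size is a natural parameter.
For this parameter, Mahmood, Meier, and Schmidt~\cite[Thm.~19]{MMS} found cases of $\ARG$ that are in $\FPT$ and cases that are complete for $\para\NP$, $\para\coNP$, or $\para\SigmaP$.
For languages that are strictly essentially positive or strictly essentially negative, they proved membership in $\W2$, and membership in $\W1$ when both properties hold.

Both classifications rest on the explicit list of Boolean co-clones.
No such list is available for larger domains, and there is a second difficulty.
The usual reductions between constraint satisfaction problems (CSPs) encode information in the \emph{unsatisfiability} of a formula.
A support, however, must be satisfiable, and its consequences can be observed only through claims written in $\Gamma$.
In fact, consistency can be hard for a language whose consistent formulas entail no constraints other than their own (Proposition~\ref{prop:realize}).

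We therefore measure the two tasks separately.
Consistency is governed by the CSP of $\Gamma$.
For entailment we construct finitely many further structures, the \emph{probes} of $\Gamma$, whose elements are the maps from the domain to itself.
Entailment from a consistent formula can be decided by solving the CSPs of the probes.
Conversely, unsatisfiability in any probe can be expressed as entailment from a consistent formula, by a translation that commutes with conjunction.

\paragraph*{Contributions}
The following results hold for finite languages over finite domains, with the usual convention that no relation is empty or full.
The parameter is always the size of the claim.
\begin{enumerate}
\item We classify $\ARG$ for all such languages by decidable conditions (Theorem~\ref{thm:main}).
The problem is in $\Ptime$, or complete for one of $\W1$, $\para\NP$, $\para\coNP$, and $\para\SigmaP$, or it is $\WSAT$-hard and in $\WP$.
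The last case is not a completeness result, although some of its members are $\WP$-complete.
The unparameterized problem is classified completely (Corollary~\ref{cor:consequences}).
\item We close the gap in the Boolean theorem of~\cite{MMS}.
For strictly essentially positive or negative languages that are neither $0$-valid nor $1$-valid, we lower the bound $\W2$ to $\W1$ and prove matching hardness.
The same holds for $\ARGrel$, which answers a question from the conclusion of~\cite{MMS} (Corollary~\ref{cor:boolean}).
\item We classify $\ARGcheck$ and $\ARGrel$ over all finite domains (Theorems~\ref{thm:check} and~\ref{thm:rel}).
For $\ARGrel$, one case again lies between $\WSAT$ and $\WP$.
\end{enumerate}

\paragraph*{Related Work}
The closest papers are~\cite{CES} and~\cite{MMS}.
The latter also has a journal version~\cite{MMSj}; our comparisons and theorem numbers refer to the arXiv version.
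We reuse three ideas from these papers: one marker constraint in the claim for each choice to be made~\cite{CES}, a chain that replaces all markers by a claim of constant size~\cite{MMS}, and a bound on the support in terms of the claim~\cite{MMS}.
Boolean implication was classified by Schnoor and Schnoor~\cite{SS}.

From the theory of CSPs we use the dichotomy theorem of Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk}, and the description of finite duality by Larose, Loten, and Tardif~\cite{LLT}.
The gadgets of Section~\ref{sec:impl} are versions of the connectivity reduction of Larose and Tesson~\cite{LT} and of the long-code reduction as presented by Barto et al.~\cite{BBKO}.
Exponential structures are classical.
Guzm\'an-Pro and Martin~\cite{GM} used them to classify CSPs whose inputs are promised to be satisfiable in a second structure, and our probes adapt that idea to entailment.
Simulating constants by adding a copy of the structure is a standard device, see~\cite{BJK}.
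Our intermediate selection problem is a union problem in the spirit of Stockhusen and Tantau~\cite{ST}.

\section{Preliminaries}
We use the classes $\Ptime$, $\NP$, $\coNP$, $\DP$, and $\SigmaP$ with polynomial-time many-one reductions~\cite{Pap}.
A \emph{3-CNF} is a conjunction of nonempty, non-tautological propositional clauses with at most three literals each.
Given 3-CNFs $\chi$ and $\chi'$, it is $\DP$-complete to decide whether $\chi$ is satisfiable and $\chi'$ is not~\cite{Pap}.
Given a 3-CNF $\chi$ and variables $y_1,\dots,y_m$ with $m\geq1$, it is $\SigmaP$-complete to decide whether some assignment to $y_1,\dots,y_m$ has no extension to a model of $\chi$~\cite{Wrathall}.
We call the latter problem \textsc{Non-Extension}.

\paragraph*{Parameterized Complexity}
All facts in this paragraph can be found in~\cite{FG}.
An \emph{fpt-reduction} runs in time $f(k)\cdot N^{O(1)}$ on inputs of length $N$ with parameter $k$, and it outputs a parameter of at most $f(k)$, for a computable $f$.
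We have
\[
\FPT\subseteq\W1\subseteq\W2\subseteq\dots\subseteq\WSAT\subseteq\WP\subseteq\para\NP.
\]
The problem \textsc{Clique} is $\W1$-complete.
So is the problem of evaluating an existential first-order sentence in a finite structure, parameterized by the length of the sentence.
Deciding whether there is a satisfying assignment of weight $k$ is $\WSAT$-complete for propositional formulas and $\WP$-complete for circuits.
A problem lies in $\WP$ if it can be solved in polynomial time with $O(k\log N)$ nondeterministic bits.
For a classical class $\mathcal C$, a parameterized problem lies in $\para\mathcal C$ if its unparameterized version lies in $\mathcal C$.
It is $\para\mathcal C$-hard if it is $\mathcal C$-hard for one fixed value of the parameter.

\paragraph*{Logic-based Argumentation}
Let $D$ be a finite set.
A \emph{constraint language} (CL) over $D$ is a finite nonempty set $\Gamma$ of relations on $D$ of positive arity.
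As in~\cite{CES}, the relations are \emph{nontrivial}, that is, neither empty nor full.
We write $\rho$ for their largest arity.
A \emph{constraint} is an expression $R(x_1,\dots,x_r)$ with $R\in\Gamma$, where variables may repeat.
A \emph{formula} is a finite conjunction of constraints, which we identify with its set of constraints.
The empty conjunction is $\top$, and a set of formulas is read as its conjunction.
A formula is \emph{consistent} if it has a model with values in $D$, and $\models$ denotes entailment over $D$.

\begin{definition}[\cite{BH}]
A pair $(\Phi,\alpha)$ of a set of formulas and a formula is an \emph{argument} if $\Phi$ is consistent, $\Phi\models\alpha$, and no proper subset of $\Phi$ entails $\alpha$.
\end{definition}

An instance $(\Phi,\alpha)$ of $\ARGcheck(\Gamma)$ is positive if it is an argument.
An instance $(\Delta,\alpha)$ of $\ARG(\Gamma)$ is positive if $(\Phi,\alpha)$ is an argument for some $\Phi\subseteq\Delta$.
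An instance $(\Delta,\psi,\alpha)$ of $\ARGrel(\Gamma)$, with $\psi\in\Delta$, is positive if some such $\Phi$ contains $\psi$.
We write $\p\ARG(\Gamma,|\alpha|)$, and so on, for the versions parameterized by the number $|\alpha|$ of constraints of the claim.
A claim with $v$ variables satisfies $v\leq\rho|\alpha|$ and $|\alpha|\leq|\Gamma|v^\rho$.
Hence the number of its variables and, after renaming them, its encoding length give equivalent parameterizations.

Minimality plays no role for $\ARG$, where it suffices to find a consistent subset of $\Delta$ that entails $\alpha$.
For $\ARGrel$, call $\Phi\subseteq\Delta$ a \emph{witness} if
\[
\Phi\cup\{\psi\}\text{ is consistent},\qquad \Phi\cup\{\psi\}\models\alpha,\qquad \Phi\not\models\alpha.
\]
An instance is positive exactly if it has a witness.
Indeed, removing $\psi$ from a support containing it leaves a witness.
Conversely, if $\Phi$ is a witness, every minimal subset of $\Phi\cup\{\psi\}$ entailing $\alpha$ contains $\psi$.

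We often use the following fact without mention.
If $\eta$ is consistent and shares no variable with $\varphi$ or $\alpha$, then $\varphi\land\eta\models\alpha$ if and only if $\varphi\models\alpha$.
A \emph{fresh constraint} is a constraint on new, pairwise distinct variables.
It can be satisfied and falsified independently of all other formulas.
For a fresh constraint $a$, the map
\begin{equation}\label{eq:argrel}
(\Delta,\alpha)\mapsto(\Delta\cup\{a\},\ a,\ \alpha\land a)
\end{equation}
therefore reduces $\ARG(\Gamma)$ to $\ARGrel(\Gamma)$, and it raises the parameter by one.

\subsection{The Finite-Domain Framework}
We will evaluate formulas over sets other than $D$.
A \emph{structure} $\bB$ consists of a finite set $B$, a nonempty relation $R^\bB$ on $B$ of the appropriate arity for each $R\in\Gamma$, and a possibly empty set of \emph{pinned} elements of $B$.
For each pinned element $c$ we reserve a \emph{pinned variable} $z_c$.
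A \emph{$\bB$-solution} of a formula is an assignment into $B$ that maps each $z_c$ to $c$ and satisfies all constraints when $R$ is read as $R^\bB$.
A formula with such a solution is \emph{$\bB$-satisfiable}.
If several formulas pairwise share only pinned variables, their conjunction is $\bB$-satisfiable exactly if each of them is.
We regard $\Gamma$ itself as a structure on $D$ without pinned elements.

A \emph{conflict} of $\bB$ is an inclusion-minimal formula that is not $\bB$-satisfiable.
The \emph{conflict size} $\cs(\bB)$ is the supremum of the numbers of constraints in conflicts, and it is $0$ if there are none.
The structure has \emph{finite duality} if $\cs(\bB)$ is finite.

A \emph{polymorphism} of $\bB$ is a map $g\colon B^m\to B$ that preserves every $R^\bB$ when applied coordinatewise and satisfies $g(c,\dots,c)=c$ for all pinned $c$.
Unary polymorphisms are \emph{endomorphisms}.
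We call $\bB$ \emph{Siggers} if it has a polymorphism satisfying $g(a,r,e,a)=g(r,a,r,e)$ for all $a,r,e\in B$.
The language $\Gamma$ is \emph{valid} if there is a $d\in D$ such that every relation of $\Gamma$ contains $(d,\dots,d)$.
For $D=\{0,1\}$ this is the $\varepsilon$-validity of~\cite{CES,MMS}.

These notions make sense for any finite set of relation symbols.
Let $\bB^+$ be the structure without pinned elements that arises from $\bB$ by adding a relation $U_c=\{c\}$ for each pinned $c$.
It has the same polymorphisms as $\bB$, and $\varphi$ is $\bB$-satisfiable exactly if $\varphi\land\bigwedge_cU_c(z_c)$ is $\bB^+$-satisfiable.
Applied to $\bB^+$, the CSP dichotomy reads as follows.

\begin{proposition}\label{prop:dichotomy}
Let $\bB$ be a structure.
\begin{enumerate}
\item \textup{\cite{Bulatov,Zhuk}} If $\bB$ is Siggers, then $\bB$-satisfiability is in $\Ptime$.
\item \textup{\cite{BOP,KMM,Siggers}} Otherwise, one can assign to every polymorphism $g$ one of its coordinates $\xi(g)$ such that $\xi(g')=\pi(\xi(g))$ whenever the identity $g'(x_1,\dots,x_{m'})=g(x_{\pi(1)},\dots,x_{\pi(m)})$ holds.
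\end{enumerate}
\end{proposition}

The \emph{distance} between variables of a formula is measured in the graph that joins two variables if they occur in a common constraint.

\begin{proposition}[{\cite[Lem.~2.4 and Thm.~6.1]{LLT}}]\label{prop:llt}
A structure without pinned elements has finite duality if and only if there is a uniform bound on the distance between any two variables of any of its conflicts.
This property is decidable.
\end{proposition}

\begin{lemma}\label{lem:plus}
A structure $\bB$ has finite duality if and only if $\bB^+$ has.
\end{lemma}
\begin{proof}
If $\varphi$ is a conflict of $\bB$, then $\varphi\land\bigwedge_cU_c(z_c)$ contains a conflict of $\bB^+$.
By minimality of $\varphi$, this conflict includes all of $\varphi$.
Thus $\cs(\bB)\leq\cs(\bB^+)$.

Conversely, let $\varphi$ be a conflict of $\bB^+$, renamed so that no $z_c$ occurs in it.
If it contains $U_c(x)$ and $U_{c'}(x)$ with $c\neq c'$, it has two constraints.
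Otherwise, delete every constraint $U_c(x)$ and replace that variable $x$ by $z_c$.
The result is not $\bB$-satisfiable, so it contains a conflict of $\bB$.
Take one preimage in $\varphi$ of each constraint of this conflict, together with the $U_c$-constraints of $\varphi$ on the variables of these preimages.
This subformula is not $\bB^+$-satisfiable.
Hence $|\varphi|\leq(\rho+1)\cs(\bB)$.
\end{proof}

\subsection{Technical Implementation Results}\label{sec:impl}
A support uses only part of the knowledge-base.
We therefore need gadgets that behave correctly for every choice of their parts.

A \emph{clash} for $\bB$ is a pair $(\kappa^0,\kappa^1)$ of $\bB$-satisfiable formulas whose conjunction is not $\bB$-satisfiable.
A \emph{copy} of it is obtained by renaming all variables that are not pinned to new ones.

\begin{lemma}\label{lem:clash}
If $\cs(\bB)\geq2$, then $\bB$ has a clash.
If the CL $\Gamma$ is not valid, then $\cs(\Gamma)\geq2$.
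\end{lemma}
\begin{proof}
For the first statement, split a conflict into two nonempty parts.
For the second, take $\rho|D|$ variables and impose every relation of $\Gamma$ on every tuple of pairwise distinct variables.
A model would give the same value $d$ to $\rho$ of the variables, and then $\Gamma$ would be valid.
So the formula contains a conflict.
Each of its constraints is satisfiable on its own, so this conflict has at least two constraints.
\end{proof}

The next lemma is the construction of~\cite{LT}, based on the pinch of~\cite{LLT}.
We include the argument in order to account for pinned variables.

\begin{lemma}\label{lem:connect}
Let $\bB$ be a structure without finite duality.
Given a loopless multigraph with two distinct vertices $p$ and $q$, one can compute in polynomial time a formula $\lambda_e$ for every edge $e$ with the following property.
For every set $F$ of edges, $\bigwedge_{e\in F}\lambda_e$ is $\bB$-satisfiable if and only if $F$ contains no path from $p$ to $q$.
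\end{lemma}
\begin{proof}
Take a variable $[v,a,b]$ for every vertex $v$ and all $a,b\in B$.
Identify $[p,a,b]$ with $[p,a,a]$, and $[q,a,b]$ with $[q,b,b]$.
For pinned $c$, identify every $[v,c,c]$ with $z_c$.
This does not identify distinct pinned variables.
For an edge $e$ with ends $u$ and $v$, let $\lambda_e$ consist of all constraints
\[
R([w_1,a_1,b_1],\dots,[w_r,a_r,b_r])\quad\text{with }R\in\Gamma,\ \bar a,\bar b\in R^\bB,\ w_1,\dots,w_r\in\{u,v\}.
\]

Suppose that $F$ contains no path from $p$ to $q$.
Map $[v,a,b]$ to $a$ if $v$ is reachable from $p$ in $F$, and to $b$ otherwise.
This respects the identifications.
For $e\in F$, it maps the displayed constraint to $\bar a$ or to $\bar b$, so it is a solution.

Now suppose that $F$ contains a path $p=v_0,\dots,v_n=q$ and, for a contradiction, that $\theta$ is a solution.
Put $g_i(a,b)=\theta([v_i,a,b])$.
Then $g_0(a,b)=g_0(a,a)$ and $g_n(a,b)=g_n(b,b)$.
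Moreover, if $\bar a$ and $\bar b$ lie in a relation $S$ of $\bB^+$, and if $i_1,\dots,i_r\in\{0,\dots,n\}$ differ pairwise by at most one, then
\begin{equation}\label{eq:mix}
(g_{i_1}(a_1,b_1),\dots,g_{i_r}(a_r,b_r))\in S.
\end{equation}
For $S=U_c$ this holds because $g_i(c,c)=\theta(z_c)=c$.

By Lemma~\ref{lem:plus} and Proposition~\ref{prop:llt}, some conflict $\varphi$ of $\bB^+$ has variables $x$ and $x'$ at distance at least $n+2$.
Let $h$ satisfy all constraints of $\varphi$ that avoid $x'$, and let $h'$ satisfy all that avoid $x$.
For a variable $y$, put $\ell(y)=\min\{n,\max\{0,\operatorname{dist}(x,y)-1\}\}$, and consider the assignment
\[
y\mapsto g_{\ell(y)}(h(y),h'(y)).
\]
By~\eqref{eq:mix}, it satisfies every constraint that avoids both $x$ and $x'$.
A constraint containing $x$ avoids $x'$, and $\ell=0$ on its variables.
There the assignment equals $g_0(h(y),h(y))$, so~\eqref{eq:mix} applies again.
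A constraint containing $x'$ avoids $x$, and $\ell=n$ on its variables.
There the assignment equals $g_n(h'(y),h'(y))$.
Thus $\varphi$ is satisfiable, a contradiction.
\end{proof}

Applying Lemma~\ref{lem:connect} to a path with $n$ edges gives a \emph{chain} $\lambda_1,\dots,\lambda_n$.
The conjunction of all its members is not $\bB$-satisfiable, but the conjunction of any proper subfamily is.

The following is a form of the long-code reduction, see~\cite{BBKO}.

\begin{lemma}\label{lem:cnf}
Let $\bB$ be a structure that is not Siggers.
There is a polynomial-time map $\gamma$ from 3-CNFs to formulas such that $\gamma(\chi\land\chi')=\gamma(\chi)\land\gamma(\chi')$, and $\gamma(\chi)$ is $\bB$-satisfiable if and only if $\chi$ is satisfiable.
Moreover, $\bB$ does not have finite duality.
\end{lemma}
\begin{proof}
We define $\gamma$ clause by clause.
Using two reserved propositional variables, replace each shorter clause by an equivalent conjunction of two or four clauses on exactly three distinct variables.

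A \emph{table} is a function from propositional assignments to $B$ that depends on at most three variables.
It is stored as the list of these variables together with its values.
Take a variable $x_u$ for each table $u$, where $x_u=z_c$ if $u$ is constant with pinned value $c$.
Let $C$ be a clause with variable set $Y$ and satisfying assignments $\sigma_1,\dots,\sigma_7\colon Y\to\{0,1\}$.
Let $\gamma(C)$ consist of all constraints $R(x_{u_1},\dots,x_{u_r})$ such that each $u_i$ depends only on $Y$ and
\[
(u_1(\sigma_j),\dots,u_r(\sigma_j))\in R^\bB\quad\text{for }j=1,\dots,7.
\]
The number of these constraints is bounded by a constant.
If $\sigma$ satisfies $\chi$, then $x_u\mapsto u(\sigma)$ is a solution of $\gamma(\chi)$.

Conversely, let $\theta$ be a solution of $\gamma(\chi)$.
For a propositional variable $y$, put $g_y(a_0,a_1)=\theta(x_u)$, where $u$ is the table $\sigma\mapsto a_{\sigma(y)}$.
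Fix a clause $C$ as above.
For each $w\in B^7$, choose a table $u_w$ depending only on $Y$ with $u_w(\sigma_j)=w_j$ for all $j$.
Whenever possible, choose it to depend on at most one variable.
In that event the choice is unique, because any two variables of $Y$ take all four pairs of values among $\sigma_1,\dots,\sigma_7$.
By the definition of $\gamma(C)$, the map $g_C(w)=\theta(x_{u_w})$ is a polymorphism of $\bB$.
For $y\in Y$, uniqueness gives
\[
g_y(a_0,a_1)=g_C(a_{\sigma_1(y)},\dots,a_{\sigma_7(y)}).
\]
So $g_y$ is a polymorphism, whose coordinates we name $0$ and $1$.
Proposition~\ref{prop:dichotomy} yields $\xi(g_y)=\sigma_{\xi(g_C)}(y)$ for all $y\in Y$.
Hence $y\mapsto\xi(g_y)$ satisfies every clause.

Finally, let $\chi=y_1\land(\neg y_1\lor y_2)\land\dots\land(\neg y_{n-1}\lor y_n)\land\neg y_n$.
Then $\gamma(\chi)$ is not $\bB$-satisfiable.
Any $n$ of its constraints lie in the image of at most $n$ of the $n+1$ clauses, so they are $\bB$-satisfiable.
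Thus $\cs(\bB)>n$ for all $n$.
\end{proof}

\subsection{Implication Problem for Consistent Formulas}
The \emph{exponential} of $\Gamma$ is the structure $\bE$, without pinned elements, whose domain $E$ is the set of all maps $D\to D$ and whose relations are
\[
R^\bE=\{\,(f_1,\dots,f_r)\mid (f_1(d_1),\dots,f_r(d_r))\in R\text{ for all }\bar d\in R\,\}.
\]
For $R\in\Gamma$ of arity $r$ and $\bar s\in R$, put
\[
N(R,\bar s)=\{\,\bar f\in E^r\mid (f_1(s_1),\dots,f_r(s_r))\notin R\,\}.
\]
Write $\bar f\preceq\bar g$ if some endomorphism of $\bE$ maps $f_i$ to $g_i$ for all $i$.
This is a preorder.
A tuple $\bar f\in N(R,\bar s)$ is \emph{maximal} if every $\bar g\in N(R,\bar s)$ with $\bar f\preceq\bar g$ satisfies $\bar g\preceq\bar f$.
By finiteness, every tuple of $N(R,\bar s)$ lies below a maximal one.

\begin{definition}\label{def:probe}
A \emph{probe} of $\Gamma$ is a triple $\bT=(R,\bar s,\bar f)$ with $R\in\Gamma$, $\bar s\in R$, and $\bar f$ maximal in $N(R,\bar s)$.
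We regard $\bT$ as the structure $\bE$ with the pinned elements $f_1,\dots,f_r$.
The CL $\Gamma$ is
\begin{enumerate}
\item \emph{tame} if all its probes are Siggers, and
\item \emph{local} if there is a bound $b\geq1$ such that, whenever a consistent formula entails a constraint, some subformula with at most $b$ constraints entails it.
\end{enumerate}
\end{definition}

\begin{example}
Suppose that $\Gamma$ has a Siggers polymorphism $g$ with $g(d,d,d,d)=d$ for all $d$.
Applying $g$ pointwise to maps gives a Siggers polymorphism of every probe, so $\Gamma$ is tame.
This covers the Boolean languages that are Horn, dual-Horn, bijunctive, or affine: let $g$ be the minimum, maximum, majority, or sum modulo two of its last three arguments.
A language containing the equality relation is not local, as long paths of equalities show.
\end{example}

Say that $\varphi$ \emph{admits} $\bar x\mapsto\bar f$ if $\varphi$ has an $\bE$-solution that maps $x_i$ to $f_i$ for all $i$.
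For a probe $\bT=(R,\bar s,\bar f)$, this is a question about $\bT$-satisfiability.
If $x_i=x_j$ and $f_i\neq f_j$ for some $i$ and $j$, then not even $\top$ admits $\bar x\mapsto\bar f$.
Otherwise, rename the variables so that none is pinned, and substitute $z_{f_i}$ for $x_i$.
The result is $\bT$-satisfiable exactly if $\varphi$ admits $\bar x\mapsto\bar f$.
In particular:
\begin{equation}\label{eq:small}
\parbox{0.8\linewidth}{If $\varphi$ does not admit $\bar x\mapsto\bar f$, then some subformula with at most $\cs(\bT)$ constraints does not admit it either.}
\end{equation}

The next two lemmas translate between entailment and the probes.

\begin{lemma}\label{lem:test}
A consistent formula $\varphi$ entails a constraint $R(\bar x)$ if and only if there is an $\bar s\in R$ such that $\varphi$ admits $\bar x\mapsto\bar f$ for no probe of the form $(R,\bar s,\bar f)$.
\end{lemma}
\begin{proof}
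``$\Rightarrow$''.
Let $\sigma$ be a model of $\varphi$, and put $\bar s=\sigma(\bar x)\in R$.
Suppose that $\theta$ is an $\bE$-solution of $\varphi$ with $\theta(\bar x)\in N(R,\bar s)$.
By the definition of $\bE$, the assignment $v\mapsto\theta(v)(\sigma(v))$ is a model of $\varphi$.
It falsifies $R(\bar x)$, a contradiction.

``$\Leftarrow$''.
Suppose that a model $\sigma$ of $\varphi$ falsifies $R(\bar x)$, and let $\bar s\in R$ be arbitrary.
Let $\theta(v)$ be the constant map with value $\sigma(v)$.
Then $\theta$ is an $\bE$-solution with $\theta(\bar x)\in N(R,\bar s)$.
Some endomorphism $h$ of $\bE$ sends $\theta(\bar x)$ to a maximal tuple $\bar f$ of $N(R,\bar s)$.
The solution $h\circ\theta$ shows that $\varphi$ admits $\bar x\mapsto\bar f$.
\end{proof}

\begin{lemma}\label{lem:lift}
For every probe $\bT$ there are a constraint $\alpha_\bT$ and a polynomial-time map $\varphi\mapsto\lift\varphi$ from formulas to formulas such that, for every finite and possibly empty family $(\varphi_i)_{i\in I}$,
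\begin{enumerate}
\item $\{\,\lift{\varphi_i}\mid i\in I\,\}\cup\{\alpha_\bT\}$ is consistent, and
\item $\{\,\lift{\varphi_i}\mid i\in I\,\}\models\alpha_\bT$ if and only if $\bigwedge_{i\in I}\varphi_i$ is not $\bT$-satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bT=(R,\bar s,\bar f)$.
For each $e\in E$ that is not pinned, reserve a variable $z_e$ that is used nowhere else.
Let $\delta$ consist of all constraints $S(z_{e_1},\dots,z_{e_m})$ with $S\in\Gamma$ and $\bar e\in S^\bE$.
The variables of $\lift\varphi$ are pairs $(v,d)$ of a variable and an element of $D$.
Put
\begin{align*}
\lift\varphi&=\{\,S((v_1,d_1),\dots,(v_m,d_m))\mid S(\bar v)\in\varphi\land\delta,\ \bar d\in S\,\},\\
\alpha_\bT&=R((z_{f_1},s_1),\dots,(z_{f_r},s_r)).
\end{align*}
The assignment $(v,d)\mapsto d$ satisfies $\alpha_\bT$ and every $\lift\varphi$, which proves (1.).

We have $\lift{\varphi\land\varphi'}=\lift\varphi\land\lift{\varphi'}$, so it suffices to prove (2.) for a single formula $\varphi$.
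The empty family is then covered as well, because $\lift\top\not\models\alpha_\bT$.
Assignments $\sigma$ of the pairs correspond to assignments $\theta$ into $E$ by $\theta(v)(d)=\sigma(v,d)$.
Here $\sigma$ satisfies $\lift\varphi$ exactly if $\theta$ is an $\bE$-solution of $\varphi\land\delta$.
It falsifies $\alpha_\bT$ exactly if $\bar g=(\theta(z_{f_1}),\dots,\theta(z_{f_r}))$ lies in $N(R,\bar s)$.

If $\varphi$ has a $\bT$-solution, extend it by $z_e\mapsto e$.
This solves $\varphi\land\delta$ with $\bar g=\bar f$, so $\lift\varphi\not\models\alpha_\bT$.
Conversely, let $\theta$ be an $\bE$-solution of $\varphi\land\delta$ with $\bar g\in N(R,\bar s)$.
Since $\theta$ solves $\delta$, the map $e\mapsto\theta(z_e)$ is an endomorphism of $\bE$, and so $\bar f\preceq\bar g$.
By maximality, some endomorphism $h$ of $\bE$ sends $\bar g$ to $\bar f$.
Then $h\circ\theta$ is a $\bT$-solution of $\varphi$.
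\end{proof}

\begin{lemma}\label{lem:imp}
Let $\Gamma$ be a CL.
\begin{enumerate}
\item Deciding $\varphi\models\alpha$ under the promise that $\varphi$ is consistent is possible in polynomial time if $\Gamma$ is tame, and it is $\coNP$-hard for $|\alpha|=1$ otherwise.
\item $\Gamma$ is local if and only if all its probes have finite duality. Every local CL is tame.
\end{enumerate}
\end{lemma}
\begin{proof}
(1.) If $\Gamma$ is tame, apply Lemma~\ref{lem:test} to each constraint of $\alpha$.
There are constantly many probes, and each test takes polynomial time by Proposition~\ref{prop:dichotomy}.
If a probe $\bT$ is not Siggers, then Lemmas~\ref{lem:cnf} and~\ref{lem:lift} show that the consistent formula $\lift{\gamma(\chi)}$ entails $\alpha_\bT$ exactly if $\chi$ is unsatisfiable.

(2.) Suppose that all probes have finite duality and that a consistent $\varphi$ entails $R(\bar x)$.
Choose $\bar s$ by Lemma~\ref{lem:test}.
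For each probe $(R,\bar s,\bar f)$, choose a subformula of $\varphi$ by~\eqref{eq:small}.
Their union has at most $\sum_\bT\cs(\bT)$ constraints, and it entails $R(\bar x)$ by Lemma~\ref{lem:test}.

Suppose instead that a probe $\bT$ lacks finite duality, and take a chain $\lambda_1,\dots,\lambda_n$ for it.
By Lemma~\ref{lem:lift}, $\lift{\lambda_1}\land\dots\land\lift{\lambda_n}$ is consistent and entails $\alpha_\bT$.
Any $n-1$ of its constraints lie in a proper subfamily of the $\lift{\lambda_i}$, so they do not entail $\alpha_\bT$.
As $n$ is arbitrary, $\Gamma$ is not local.

The last statement holds because structures with finite duality are Siggers by Lemma~\ref{lem:cnf}.
\end{proof}

\section{Parameter: Size of the Claim}
We can now state the classification.
Validity, finite duality, and the Siggers property of $\Gamma$ describe how hard it is to keep a support consistent.
Locality and tameness describe how hard it is to derive the claim.

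\begin{theorem}\label{thm:main}
Let $\Gamma$ be a CL over any finite domain. Then $\p\ARG(\Gamma,|\alpha|)$ is
\begin{enumerate}
\item in $\FPT$, and even in $\Ptime$, if $\Gamma$ is valid and tame,
\item $\para\NP$-complete if $\Gamma$ is tame, not valid, and fails to be local or fails to be Siggers,
\item $\W1$-complete if $\Gamma$ is local, not valid, and has finite duality,
\item $\WSAT$-hard and in $\WP$ if $\Gamma$ is local and Siggers but does not have finite duality,
\item $\para\coNP$-complete if $\Gamma$ is valid and not tame, and
\item $\para\SigmaP$-complete if $\Gamma$ is neither valid nor tame.
\end{enumerate}
Exactly one of the six conditions holds, and one can compute from $\Gamma$ which one.
In cases (2.), (5.), and (6.), hardness holds for claims with a single constraint.
\end{theorem}
\begin{proof}
A valid CL has no conflicts, so it has finite duality.
Finite duality implies the Siggers property (Lemma~\ref{lem:cnf}), and locality implies tameness (Lemma~\ref{lem:imp}).
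Hence the conditions partition all CLs.
The probes can be computed, and validity and the Siggers property can be tested by exhaustive search.
Finite duality and locality are decidable by Proposition~\ref{prop:llt} and Lemmas~\ref{lem:plus} and~\ref{lem:imp}.

If $\Gamma$ is valid, every set of formulas is consistent, so $(\Delta,\alpha)$ is positive exactly if $\Delta\models\alpha$.
This condition is in $\coNP$, and Lemma~\ref{lem:imp} gives (1.) and (5.).
The other upper bounds are in Lemmas~\ref{lem:upper} and~\ref{lem:local}.
The lower bounds for (3.) and (4.) follow from Lemmas~\ref{lem:clash}, \ref{lem:sel}, and~\ref{lem:selarg}.
Those for (2.) and (6.) are Lemmas~\ref{lem:np} and~\ref{lem:sigma}.
\end{proof}

We prove the upper bounds for the other two problems at the same time.

\begin{lemma}\label{lem:upper}
For every CL $\Gamma$, the problems $\ARG(\Gamma)$ and $\ARGrel(\Gamma)$ are in $\SigmaP$, and $\ARGcheck(\Gamma)$ is in $\DP$.
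If $\Gamma$ is tame, all three are in $\NP$.
If $\Gamma$ is tame and Siggers, $\ARGcheck(\Gamma)$ is in $\Ptime$.
\end{lemma}
\begin{proof}
A pair $(\Phi,\alpha)$ is an argument exactly if $\Phi$ is consistent, $\Phi\setminus\{\varphi\}\not\models\alpha$ for all $\varphi\in\Phi$, and $\Phi\models\alpha$.
The first two conditions are in $\NP$, and the third is in $\coNP$.
If $\Gamma$ is tame, guess a model of $\Phi$, and then decide all entailments by Lemma~\ref{lem:imp}.
If $\Gamma$ is also Siggers, Proposition~\ref{prop:dichotomy} replaces the guess.
For $\ARG$ and $\ARGrel$, guess $\Phi$ and check it.
\end{proof}

\begin{lemma}\label{lem:local}
If $\Gamma$ is local and Siggers, then $\p\ARG(\Gamma,|\alpha|)$ and $\p\ARGrel(\Gamma,|\alpha|)$ are in $\WP$ and can be solved in time $N^{O(|\alpha|)}$ on inputs of length $N$.
If $\Gamma$ is local and has finite duality, then both are in $\W1$.
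\end{lemma}
\begin{proof}
By~\eqref{eq:argrel} it suffices to treat $\ARGrel$.
Let $\alpha=a_1\land\dots\land a_k$, and let $b$ be the bound from Definition~\ref{def:probe}.
If $\Phi$ is a witness, each $a_i$ is entailed by at most $b$ members of $\Phi\cup\{\psi\}$.
Keeping only these members of $\Phi$ leaves a witness with at most $bk$ formulas.
Such a set can be guessed with $O(k\log N)$ bits.
If $\Gamma$ is Siggers, it can be checked in polynomial time by Proposition~\ref{prop:dichotomy} and Lemma~\ref{lem:imp}.
This proves the first statement.

Now let $\cs(\Gamma)\leq w$ with $w\geq1$.
On the universe $V=\Delta\cup\{\top\}$, define the unary relation $\{\psi\}$ and the following relations.
\begin{itemize}
\item $\mathit{Cons}\subseteq V^w$ contains a tuple if every set of at most $w$ constraints occurring in its members is consistent.
\item $\mathit{Ent}_i\subseteq V^b$ contains a tuple if some set of at most $b$ constraints occurring in its members entails $a_i$.
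\end{itemize}
As $w$ and $b$ are constants, these relations can be computed in polynomial time by exhaustive search.
A nonempty subset of $V$ is consistent exactly if all $w$-tuples over it are in $\mathit{Cons}$.
If it is consistent, it entails $a_i$ exactly if some $b$-tuple over it is in $\mathit{Ent}_i$.
Let $X=\{v_1,\dots,v_{bk}\}$ and $X_0=X\cup\{v_0\}$ be sets of first-order variables.
A witness with at most $bk$ formulas exists exactly if
\[
\exists v_0\dots\exists v_{bk}\ \Bigl(v_0\in\{\psi\}\ \land\bigwedge_{\bar u\in X_0^w}\mathit{Cons}(\bar u)\ \land\ \bigwedge_{i\leq k}\bigvee_{\bar u\in X_0^b}\mathit{Ent}_i(\bar u)\ \land\ \bigvee_{i\leq k}\bigwedge_{\bar u\in X^b}\neg\mathit{Ent}_i(\bar u)\Bigr)
\]
holds, where $\top$ serves to pad smaller witnesses.
This existential sentence depends only on $k$, so the problem is in $\W1$.
\end{proof}

Most lower bounds pass through an intermediate problem.
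For a structure $\bB$, the \emph{selection problem} $\SEL(\bB)$ asks, given lists $L_1,\dots,L_k$ of formulas, whether one can choose a formula from each list such that the conjunction is $\bB$-satisfiable.
In $\p\SEL(\bB)$ the parameter is $k$.
Let $J$ be a set of pairs $(i,\varphi)$ with $\varphi\in L_i$.
We call $J$ \emph{covering} if every $i\in\{1,\dots,k\}$ occurs in it, and \emph{satisfiable} if the conjunction of its formulas is $\bB$-satisfiable.
An instance is positive exactly if some $J$ is both covering and satisfiable.

\begin{lemma}\label{lem:sel}
Let $\bB$ be a structure.
\begin{enumerate}
\item If $\cs(\bB)\geq2$, then \textsc{Clique} reduces to $\SEL(\bB)$ in polynomial time without changing $k$.
Hence $\SEL(\bB)$ is $\NP$-hard and $\p\SEL(\bB)$ is $\W1$-hard.
\item If $\bB$ does not have finite duality, then $\p\SEL(\bB)$ is $\WSAT$-hard.
\end{enumerate}
\end{lemma}
\begin{proof}
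(1.) Let $G$ be a graph with at least $k$ vertices.
The list $L_i$ has a formula $\varphi_{i,v}$ for each vertex $v$, initially empty.
For all $i<j$ and all vertices $u,v$ that are equal or non-adjacent, take a new copy $(\kappa^0,\kappa^1)$ of a fixed clash (Lemma~\ref{lem:clash}).
Add $\kappa^0$ to $\varphi_{i,u}$ and $\kappa^1$ to $\varphi_{j,v}$.
Different copies share only pinned variables.
So $\varphi_{1,v_1}\land\dots\land\varphi_{k,v_k}$ is $\bB$-satisfiable exactly if no copy contributes both its halves, that is, if $v_1,\dots,v_k$ form a $k$-clique.

(2.) Let $\chi$ be a propositional formula over $y_1,\dots,y_n$, where we may assume $n\geq2$ and $1\leq k\leq n$.
Introduce variables $t_{i,j}$ for $i\leq k$ and $j\leq n$.
A \emph{choice} $(j_1,\dots,j_k)$ makes exactly the variables $t_{i,j_i}$ true.
Bring $\neg\chi$ into negation normal form.
Replace each positive literal $y_j$ by $\bigvee_it_{i,j}$, and each negative literal $\neg y_j$ by $\bigwedge_i\bigvee_{j'\neq j}t_{i,j'}$.
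Let $M$ be the disjunction of the result with all terms $t_{i,j}\land t_{i',j}$ for $i<i'$.
Then $M$ is a monotone formula of polynomial size.
A choice falsifies $M$ exactly if $j_1,\dots,j_k$ are distinct and $\chi$ is satisfied by making precisely $y_{j_1},\dots,y_{j_k}$ true.

Turn $M$ into a multigraph with terminals $p$ and $q$ in the classical way.
An occurrence of a variable becomes an edge with that label, conjunction becomes series composition, and disjunction becomes parallel composition.
The edges with true labels connect $p$ to $q$ exactly if $M$ is true.
Apply Lemma~\ref{lem:connect}, let $\varphi_{i,j}$ be the conjunction of the $\lambda_e$ with $e$ labelled $t_{i,j}$, and let $L_i=(\varphi_{i,1},\dots,\varphi_{i,n})$.
Then $\bigwedge_i\varphi_{i,j_i}$ is $\bB$-satisfiable exactly if $(j_1,\dots,j_k)$ falsifies $M$.
\end{proof}

\begin{lemma}\label{lem:selarg}
For every CL $\Gamma$, the problem $\SEL(\Gamma)$ reduces to $\ARG(\Gamma)$ in polynomial time with $|\alpha|=k$.
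If $\Gamma$ is local, there is such a reduction in the opposite direction as well.
\end{lemma}
\begin{proof}
Take fresh constraints $a_1,\dots,a_k$, and put
\[
\Delta=\{\,\varphi\land a_i\mid i\leq k,\ \varphi\in L_i\,\},\qquad\alpha=a_1\land\dots\land a_k.
\]
The subset of $\Delta$ given by a set $J$ of pairs is consistent exactly if $J$ is satisfiable.
In that case it entails $\alpha$ exactly if $J$ is covering.

Conversely, let $\Gamma$ be local with bound $b$, and let $(\Delta,a_1\land\dots\land a_k)$ be given.
Let $L_i$ list all conjunctions of at most $b$ members of $\Delta$ in which some set of at most $b$ constraints entails $a_i$.
A satisfiable selection gives a consistent subset of $\Delta$ entailing the claim.
By locality, every such subset contains a satisfiable selection.
\end{proof}

\begin{lemma}\label{lem:np}
If $\Gamma$ is not Siggers, or if $\Gamma$ is neither valid nor local, then $\ARG(\Gamma)$ is $\NP$-hard for $|\alpha|=1$.
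\end{lemma}
\begin{proof}
If $\Gamma$ is not Siggers, then $\SEL(\Gamma)$ is $\NP$-hard for $k=1$ by Lemma~\ref{lem:cnf}, and Lemma~\ref{lem:selarg} applies.

In the second case, $\SEL(\Gamma)$ is $\NP$-hard by Lemmas~\ref{lem:clash} and~\ref{lem:sel}.
By Lemma~\ref{lem:imp}, some probe $\bT$ lacks finite duality.
Given $L_1,\dots,L_k$, compute a chain $\lambda_1,\dots,\lambda_k$ for $\bT$.
Rename the variables of the lists apart from those of $\alpha_\bT$ and of the $\lift{\lambda_i}$, and put
\[
\Delta=\{\,\varphi\land\lift{\lambda_i}\mid i\leq k,\ \varphi\in L_i\,\},\qquad\alpha=\alpha_\bT.
\]
By Lemma~\ref{lem:lift}~(1.), the subset given by $J$ is consistent exactly if $J$ is satisfiable.
In that case it entails $\alpha_\bT$ exactly if the formulas $\lift{\lambda_i}$ with $i$ occurring in $J$ do.
By Lemma~\ref{lem:lift}~(2.), this means that $J$ is covering.
\end{proof}

\begin{lemma}\label{lem:sigma}
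If $\Gamma$ is neither valid nor tame, then $\ARG(\Gamma)$ is $\SigmaP$-hard for $|\alpha|=1$.
\end{lemma}
\begin{proof}
Let $\bT$ be a probe that is not Siggers, and let $\gamma$ be the map of Lemma~\ref{lem:cnf} for $\bT$.
Consider an instance $(\chi,y_1,\dots,y_m)$ of \textsc{Non-Extension}, and write $y_j^1=y_j$ and $y_j^0=\neg y_j$.
For each $j\leq m$, take a new copy $(\kappa_j^0,\kappa_j^1)$ of a clash for $\Gamma$.
Put
\[
\Delta=\{\,\kappa_j^c\land\lift{\gamma(\chi\land y_j^c)}\mid j\leq m,\ c\in\{0,1\}\,\},\qquad\alpha=\alpha_\bT.
\]
The subset given by a set $K$ of pairs $(j,c)$ is consistent exactly if $K$ contains at most one pair for each $j$.
In other words, $K$ describes a partial assignment.
The empty subset does not entail $\alpha_\bT$.
By Lemmas~\ref{lem:cnf} and~\ref{lem:lift}, a nonempty consistent subset entails $\alpha_\bT$ exactly if $\chi\land\bigwedge_{(j,c)\in K}y_j^c$ is unsatisfiable.
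Such a partial assignment exists exactly if the given instance is positive.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.
We record three consequences.

\begin{corollary}\label{cor:consequences}
Let $\Gamma$ be a CL over any finite domain.
\begin{enumerate}
\item If $\Gamma$ is tame, then $\ARG(\Gamma)$ is in $\Ptime$ for valid $\Gamma$ and $\NP$-complete otherwise.
If $\Gamma$ is not tame, then $\ARG(\Gamma)$ is $\coNP$-complete for valid $\Gamma$ and $\SigmaP$-complete otherwise.
\item In cases (3.) and (4.) of Theorem~\ref{thm:main}, $\ARG(\Gamma)$ can be solved in time $N^{O(k)}$, where $k$ is the number of constraints of the claim.
Under the Exponential Time Hypothesis, it cannot be solved in time $f(k)\cdot N^{o(k)}$ for any computable $f$.
\item If $t\geq2$ and $\W1\neq\W t\neq\WSAT$, then $\p\ARG(\Gamma,|\alpha|)$ is not $\W t$-complete.
\end{enumerate}
\end{corollary}
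\begin{proof}
If $\Gamma$ is not valid, Lemmas~\ref{lem:clash}, \ref{lem:sel}, and~\ref{lem:selarg} reduce \textsc{Clique} to $\ARG(\Gamma)$ in polynomial time with $|\alpha|=k$.
Together with Lemmas~\ref{lem:imp}, \ref{lem:upper}, and~\ref{lem:sigma}, this gives (1.).
Statement (2.) follows from Lemma~\ref{lem:local} and the same reduction, since the hypothesis excludes time $f(k)\cdot N^{o(k)}$ for \textsc{Clique}~\cite{CHKX}.
For (3.), the problem is in $\W1$ or $\WSAT$-hard in all cases but the fifth.
In the fifth case, membership in $\W t$ would put the $\coNP$-hard restriction to $|\alpha|=1$ into $\Ptime$.
Then $\FPT=\para\NP$, and so $\W1=\W t$.
\end{proof}

We return to the Boolean domain.
Following~\cite{MMS}, a Boolean CL is \emph{strictly essentially positive} if each of its relations can be defined by literals and positive clauses.
\emph{Strictly essentially negative} languages are defined dually.
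The next result replaces the two membership statements in~\cite[Thm.~19]{MMS}.

\begin{corollary}\label{cor:boolean}
Let $\Gamma$ be a Boolean CL that is strictly essentially positive or strictly essentially negative.
Then $\p\ARG(\Gamma,|\alpha|)$ and $\p\ARGrel(\Gamma,|\alpha|)$ are in $\Ptime$ if $\Gamma$ is valid, and they are $\W1$-complete otherwise.
\end{corollary}
\begin{proof}
By symmetry, assume the positive case.
Every constraint is equivalent to a set of at most $2^\rho+\rho$ clauses, each a negative unit clause or a positive clause with at most $\rho$ variables.
A set of such clauses is unsatisfiable exactly if all variables of one positive clause occur in negative unit clauses.
Indeed, if this does not happen, we can set all variables outside the negative unit clauses to $1$.
Hence $\cs(\Gamma)\leq\rho+1$.

A formula $\varphi$ entails a clause $C$ exactly if $\varphi\land\neg C$ is unsatisfiable.
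As $\neg C$ is a conjunction of literals, this is again a set of clauses of the above kind.
So at most $\rho+1$ constraints of $\varphi$ are needed to entail $C$, and $\Gamma$ is local with $b=(\rho+1)(2^\rho+\rho)$.

The statements on $\ARG$ now follow from Theorem~\ref{thm:main}.
If $\Gamma$ is not valid, the statement on $\ARGrel$ follows from~\eqref{eq:argrel} and Lemma~\ref{lem:local}.
If $\Gamma$ is valid, its defining clauses are all positive or all negative.
For such languages, $\ARGrel(\Gamma)$ is in $\Ptime$ by~\cite[Prop.~7.3]{CES}.
\end{proof}

Case (4.) of Theorem~\ref{thm:main} has no counterpart in the Boolean classification.
We show that it occurs.
More generally, locality places no restriction on the consistency problem.

\begin{proposition}\label{prop:realize}
For every CL $\Gamma_0$ there is a local CL $\Gamma$ that has the same consistent formulas, up to renaming relation symbols.
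The problem $\p\ARG(\Gamma,|\alpha|)$ is then fpt-equivalent to $\p\SEL(\Gamma_0)$.
In particular, case (4.) of Theorem~\ref{thm:main} contains a $\WP$-complete problem.
\end{proposition}
\begin{proof}
Let $\Gamma_0$ have domain $D_0$ and largest arity $\rho$.
Let $H$ consist of an element $*$ and of all pairs $(c,i)$, where $c$ is a $\Gamma_0$-constraint over the variables $1,\dots,\rho$ and $1\leq i\leq\rho$.
For $R\in\Gamma_0$ of arity $r$, let $R^H$ contain all tuples of $H^r$ except the tuples $((c,i_1),\dots,(c,i_r))$ with $c=R(i_1,\dots,i_r)$.
Let $\Gamma$ consist of the relations
\[
\{\,((d_1,h_1),\dots,(d_r,h_r))\mid\bar d\in R,\ \bar h\in R^H\,\}\qquad(R\in\Gamma_0)
\]
on $D_0\times H$.
A model over $\Gamma$ is a pair consisting of a model over $D_0$ and a model over $H$.
The constant assignment $*$ satisfies every formula over $H$, so the consistent formulas are unchanged.

Suppose that $\varphi$ is consistent and does not contain the constraint $R(\bar x)$.
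Choose an injection $\iota$ from the variables of $\bar x$ into $\{1,\dots,\rho\}$, and put $c=R(\iota(\bar x))$.
Map each $x_j$ to $(c,\iota(x_j))$ and every other variable to $*$.
Over $H$, this assignment violates $R(\bar x)$ and no other constraint.
Pairing it with a model of $\varphi$ over $D_0$ shows that $\varphi$ does not entail $R(\bar x)$ over $\Gamma$.
Thus $\Gamma$ is local with $b=1$, and Lemma~\ref{lem:selarg} gives the equivalence.

Now let $\Gamma_0$ consist of the Boolean relations $x$, $\neg x$, and $x\land y\to z$.
The operation that maps $(d_1,h_1),\dots,(d_4,h_4)$ to $(\min_id_i,*)$ is a Siggers polymorphism of $\Gamma$.
Long paths of implications show that $\Gamma$ lacks finite duality, so $\Gamma$ falls under case (4.).
Apply the construction of $M$ from Lemma~\ref{lem:sel}~(2.) to a circuit $\chi$.
It yields a monotone circuit $M$ of polynomial size, whose gates we may assume to have two inputs.
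Let $\eta$ contain $g_1\land g_2\to g$ for each gate $g=g_1\land g_2$, the constraints $g_1\land g_1\to g$ and $g_2\land g_2\to g$ for each gate $g=g_1\lor g_2$, and the negation of the output gate.
Then $\eta\land\bigwedge_it_{i,j_i}$ is satisfiable exactly if the choice $(j_1,\dots,j_k)$ falsifies $M$.
The lists $L_i=(\eta\land t_{i,1},\dots,\eta\land t_{i,n})$ therefore show that $\p\SEL(\Gamma_0)$ is $\WP$-hard.
\end{proof}

The same tools classify the other two problems.

\begin{theorem}\label{thm:check}
Let $\Gamma$ be a CL over any finite domain. Then $\p\ARGcheck(\Gamma,|\alpha|)$ is
\begin{enumerate}
\item in $\Ptime$ if $\Gamma$ is tame and Siggers,
\item $\para\NP$-complete if $\Gamma$ is tame and not Siggers, and
\item $\para\DP$-complete if $\Gamma$ is not tame.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are in Lemma~\ref{lem:upper}.
For (2.), let $a$ be a fresh constraint.
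The pair $(\{\varphi\land a\},a)$ is an argument exactly if $\varphi$ is consistent, which is $\NP$-hard to decide by Lemma~\ref{lem:cnf}.

For (3.), let $\bT$ be a probe that is not Siggers, and let $\chi$ and $\chi'$ be 3-CNFs on disjoint variables.
Add one new variable $y$ to all clauses of $\chi'$, and split the clauses with four literals using further new variables.
This gives a satisfiable 3-CNF $\chi''$ such that $\chi''\land\neg y$ is satisfiable exactly if $\chi'$ is.
Put $\varphi_1=\lift{\gamma(\chi\land\chi'')}$ and $\varphi_2=\lift{\gamma(\neg y)}$.
By Lemmas~\ref{lem:cnf} and~\ref{lem:lift}, the set $\{\varphi_1,\varphi_2\}$ is consistent, and it entails $\alpha_\bT$ exactly if $\chi$ or $\chi'$ is unsatisfiable.
The formula $\varphi_2$ never entails $\alpha_\bT$, and $\varphi_1$ entails it exactly if $\chi$ is unsatisfiable.
So $(\{\varphi_1,\varphi_2\},\alpha_\bT)$ is an argument exactly if $\chi$ is satisfiable and $\chi'$ is not.
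\end{proof}

For relevance we need one more condition.
Call $\Gamma$ \emph{flat} if it is valid and every probe has conflict size at most one.
A flat CL is local by Lemma~\ref{lem:imp}.

\begin{theorem}\label{thm:rel}
Let $\Gamma$ be a CL over any finite domain. Then $\p\ARGrel(\Gamma,|\alpha|)$ is
\begin{enumerate}
\item in $\Ptime$ if $\Gamma$ is flat,
\item $\W1$-complete if $\Gamma$ is local, has finite duality, and is not flat,
\item $\WSAT$-hard and in $\WP$ if $\Gamma$ is local and Siggers but does not have finite duality,
\item $\para\NP$-complete if $\Gamma$ is tame and fails to be local or fails to be Siggers, and
\item $\para\SigmaP$-complete if $\Gamma$ is not tame.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds for (2.)--(5.) are in Lemmas~\ref{lem:upper} and~\ref{lem:local}.
In the reductions below we use that a witness never contains $\psi$.

(1.) All formulas are consistent and $\Gamma$ is tame, so witnesses can be recognized in polynomial time.
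Run through all constraints $R(\bar x)$ of $\alpha$ and all ways of choosing one probe $(R,\bar s,\bar f_{\bar s})$ for each $\bar s\in R$.
Each time, let $\Phi^*$ consist of the members of $\Delta$ that admit $\bar x\mapsto\bar f_{\bar s}$ for every $\bar s$.
Accept if one of these sets is a witness.
This takes polynomial time.

Suppose that some witness $\Phi$ exists, and let $R(\bar x)$ be a constraint of $\alpha$ that it does not entail.
By Lemma~\ref{lem:test}, the probes can be chosen so that $\Phi$ admits every $\bar x\mapsto\bar f_{\bar s}$.
For this choice $\Phi\subseteq\Phi^*$, and hence $\Phi^*\cup\{\psi\}\models\alpha$.
The formula $\top$ and each single constraint occurring in $\Phi^*$ admit every $\bar x\mapsto\bar f_{\bar s}$.
By~\eqref{eq:small} and flatness, so does the conjunction of $\Phi^*$.
Lemma~\ref{lem:test} gives $\Phi^*\not\models R(\bar x)$, so $\Phi^*$ is a witness.

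(2.) If $\Gamma$ is not valid, use Theorem~\ref{thm:main} and~\eqref{eq:argrel}.
Otherwise some probe $\bT$ has $\cs(\bT)\geq2$, and $\p\SEL(\bT)$ is $\W1$-hard by Lemma~\ref{lem:sel}.
Given $L_1,\dots,L_k$, take fresh constraints $a_1,\dots,a_k$, and put
\[
\psi=\alpha_\bT,\qquad\Delta=\{\psi\}\cup\{\,\lift\varphi\land a_i\mid i\leq k,\ \varphi\in L_i\,\},\qquad\alpha=\alpha_\bT\land a_1\land\dots\land a_k.
\]
The whole of $\Delta$ is consistent.
Let $\Phi_J$ be the subset given by a set $J$ of pairs.
Then $\Phi_J\cup\{\psi\}\models\alpha$ exactly if $J$ is covering.
In that case $\Phi_J\not\models\alpha$ exactly if $\Phi_J\not\models\alpha_\bT$, which by Lemma~\ref{lem:lift} means that $J$ is satisfiable.

(3.) This follows from Theorem~\ref{thm:main} and~\eqref{eq:argrel}.

(4.) If $\Gamma$ is not Siggers, use Lemma~\ref{lem:np} and~\eqref{eq:argrel}.
If $\Gamma$ is not local, some probe $\bT$ lacks finite duality, and $\SEL(\bT)$ is $\NP$-hard by Lemma~\ref{lem:sel}.
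Given $L_1,\dots,L_k$, take a chain $\lambda_0,\dots,\lambda_k$ for $\bT$ that shares only pinned variables with the lists.
Put
\[
\psi=\lift{\lambda_0},\qquad\Delta=\{\psi\}\cup\{\,\lift{\varphi\land\lambda_i}\mid 1\leq i\leq k,\ \varphi\in L_i\,\},\qquad\alpha=\alpha_\bT.
\]
Again $\Delta$ is consistent.
Since $\lambda_1\land\dots\land\lambda_k$ is $\bT$-satisfiable, Lemma~\ref{lem:lift} shows that $\Phi_J\not\models\alpha$ exactly if $J$ is satisfiable.
In that case $\Phi_J\cup\{\psi\}\models\alpha$ exactly if the whole chain is present, that is, if $J$ is covering.

(5.) Let $\bT$ be a probe that is not Siggers, and let $(\chi,y_1,\dots,y_m)$ be an instance of \textsc{Non-Extension}.
Put $\alpha=\alpha_\bT$ and $\psi=\lift{\gamma(\chi)}$.
Let $\Delta$ consist of $\psi$ and of $\lift{\gamma(\ell)}$ for all literals $\ell$ over $y_1,\dots,y_m$.
By Lemmas~\ref{lem:cnf} and~\ref{lem:lift}, a set $\Lambda$ of literals gives a witness exactly if $\Lambda$ is satisfiable and $\Lambda\land\chi$ is not.
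Such a set exists exactly if the given instance is positive.
\end{proof}

\section{Conclusion and Outlook}
We have classified existence, verification, and relevance of arguments, parameterized by the size of the claim, for all CLs over finite domains.
Two separate questions determine the answer: how hard consistency is for $\Gamma$, and how hard satisfiability is for its probes.
For each of the three problems, every case that we place in $\FPT$ is already in $\Ptime$.
Small claims do help for local Siggers languages, where existence and relevance can be decided in time $N^{O(|\alpha|)}$.

One case remains short of a completeness result.
For local Siggers languages without finite duality, we have placed $\p\ARG$ and $\p\ARGrel$ between $\WSAT$ and $\WP$.
By Lemma~\ref{lem:selarg} and Proposition~\ref{prop:realize}, refining this for $\p\ARG$ amounts to classifying the selection problems of tractable CSPs.
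A concrete instance is to choose one edge set from each of $k$ lists such that the union is bipartite.
We do not know whether this problem lies in $\WSAT$ or is $\WP$-hard.

Our decision procedure for the conditions inspects structures with $|D|^{|D|}$ elements.
It would be useful to describe tameness and locality directly on $D$, and to determine how hard they are to recognize.

\end{document}
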